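# Model selection after multiple imputation: a sharp limit on replication, and a rounding rule that goes beyond the deviances

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections to AIC after multiple imputation act on the deviances of the candidate models. We ask how closely any procedure can reproduce the distribution of the model that complete-data AIC would select. The setting is all-subsets selection among $q$ coefficients of a normal linear model with known variance, an orthogonal complete design, and a fixed set of missing responses. Let $R$ be the relative-increase-in-variance matrix, and suppose that $\|R\|(\log 2q+\|R\|_F)\to0$. We prove that the smallest worst-case error in total variation is
$$2\Phi\big(\kappa\,|\operatorname{diag}R|/2\big)-1+o(1),$$
for an explicit constant $\kappa\approx0.46$. The off-diagonal entries of $R$ do not enter. The limit is attained by rounding the estimates one at a time and feeding the rounding errors forward.

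No recalibration of the deviances from infinitely many saturated-model imputations can remove the off-diagonal entries. The best error of such rules tends to zero exactly when $\|R\|_F\to0$, and to one when $\|R\|_F\to\infty$. In an explicit factorial experiment, every deviance rule has error tending to one while the rounding rule has error tending to zero.

*Keywords:* multiple imputation, model selection, minimax lower bound, deficiency, error feedback

## 1 Introduction

An analyst who selects a model from imputed data would like the missing values to have made no difference. Waldman (n.d.) turns that wish into the *complete-data replication principle*. Its most demanding level requires each model to be selected as often as it would have been with complete data. He corrects AIC by the trace of the relative-increase-in-variance (RIV) matrix, and then studies stronger maps that calibrate each candidate's deviance to its complete-data null law.

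Two questions remain there. The simulations show a shortfall at weak signals, but his limitation G4 notes that nothing rules out a better use of the same data. He also observes that separate maps cannot calibrate the dependence between candidates, and he leaves joint calibration to future work.

This paper answers both questions for all-subsets selection in an orthogonal normal linear model with known variance. We measure replication by the total variation distance between the laws of the selected model, at the worst parameter value. The results are asymptotic and require the eigenvalues of the RIV matrix to be small, in the sense given with each theorem.

1. **The exact limit of replication.** Over all procedures, the smallest error is an explicit function of the Euclidean norm of the diagonal of the RIV matrix (Theorem 4.1).
2. **A rule that attains it.** Rounding with error feedback cancels the correlations that missingness creates among the estimates (Proposition 4.1).
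3. **A barrier for deviance rules.** Any joint calibration of the imputation deviances pays for the whole Frobenius norm (Theorem 4.2). In the example of Section 5, leaving that class raises the tolerable number of missing responses to its square.
4. **The best trace penalty.** For a diagonal RIV matrix, a multiple of the trace is asymptotically optimal among all procedures. The multiplier is about $0.39$.

The closest general bounds come from the comparison of experiments. The Le Cam deficiency between normal location experiments is known (Hansen & Torgersen, 1974; Swensen, 1980; Torgersen, 1972). Axelrod et al. (2022) study the isotropic case as sample amplification. These results concern simulating the entire complete data set, which here requires a vanishing Frobenius norm. They give no lower bound for a particular selection rule, and our upper bound can vanish while the deficiency tends to one. The criteria of Cavanaugh and Shumway (1998) and Shimodaira and Maeda (2018) estimate predictive risk, which is a different target.

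Several ingredients are borrowed:

- The rounding map is the nearest-plane algorithm of Babai (1986), also known as rounding with linear feedback (Chee et al., 2023; Chen et al., 2025).
- Shaping cells to color quantization noise is classical (Zamir & Feder, 1996). Our Poisson summation step is the smoothing argument of Micciancio and Regev (2007).
- Product priors with additive test statistics are a standard route to deficiency bounds (Axelrod et al., 2022; Ray & Schmidt-Hieber, 2016).

To our knowledge, the use of feedback to cancel missing information, the minimax formula, and the barrier for deviance rules are new.

Section 2 sets up the problem and Section 3 lists the external tools. Section 4 contains the theorems and proofs. Section 5 gives the example, and Section 6 states the limits.

## 2 Background and notation

**The two estimators.** Consider a normal linear model with unit error variance, coefficient vector $h\in\mathbb R^q$, and complete design $\Xi$ with $\Xi^\top\Xi=I$. A fixed set of responses is missing, and the observed rows have nonsingular information $I_{\rm obs}$. The RIV matrix, the matrix form of the ratio in Rubin (1987), is $R=I_{\rm obs}^{-1}-I\succeq0$. The complete-data and observed-data estimators are
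$$X\sim N(h,I),\qquad Y\sim N(h,I+R).$$
Because $Y$ is sufficient, every observed-data procedure, with or without imputation, is a randomized function of $Y$. The proofs use only these two laws.

**The target.** Put $c=\sqrt2$ and $s(x)=1\{|x|>c\}$, applied to vectors by coordinates. Among all subsets of coefficients, complete-data AIC selects $s(X)$. A *rule* is a randomized map $K$ from $Y$ to $\{0,1\}^q$, and it may depend on $R$. Define
$$\operatorname{err}(K)=\sup_{h\in\mathbb R^q}\operatorname{TV}\{\mathcal L_h(K),\mathcal L_h(s(X))\},\qquad \varepsilon(R)=\inf_K\operatorname{err}(K).$$

**Deviance rules.** Impute under the saturated model, either from the flat-prior posterior or at the estimate $Y$. The expected completed-data value of $X$ is $I_{\rm obs}Y+(I-I_{\rm obs})Y=Y$. With infinitely many imputations, the averaged log-likelihood is therefore $-\frac12|Y-\theta|^2$ up to a term free of $\theta$. The deviance of subset $A$ against the saturated model is
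$$\hat d_A=\sum_{j\notin A}Y_j^2 .$$
A *deviance rule* is any randomized function of $R$ and the whole table $(\hat d_A)_A$. Equivalently, it depends on $Y$ only through $(|Y_j|)_j$. This class contains Waldman's corrected criterion, his three calibration maps, and every joint calibration of the table. Write $\varepsilon_{\rm dev}(R)$ for the infimum of $\operatorname{err}$ over it.

**Norms and limits.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $r_j=R_{jj}$, and let $R^\circ$ be $R$ with its diagonal set to zero. Put
$$\tau=|r|,\qquad \rho=\|R^\circ\|_F,\qquad \Psi(x)=2\Phi(x/2)-1 .$$
Thus $\|R\|_F^2=\tau^2+\rho^2$ and $\|R^\circ\|\le\|R\|$. Limits run along a sequence of pairs $(q,R)$. Constants $C$ depend on neither $q$ nor $R$. The centered normal density with covariance $\Sigma$ is $\phi_\Sigma$, and $\phi=\phi_1$.

**Scalar quantities.** Let $p(t)=\Phi(t-c)+\Phi(-t-c)$ be the complete-data selection probability, and let $v=p(1-p)$. Define
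$$g(t)=\tfrac12p''(t),\qquad k(t)=\frac{\phi(c-t)+\phi(c+t)}{2c}.$$
These are the first-order gain in $p$ from added variance and the first-order loss from added penalty. Direct calculation gives
$$e_\beta(t):=g(t)-\beta k(t)=k(t)\{2-ct\tanh(ct)-\beta\}.\tag{1}$$
The constants in the theorems are
$$\kappa(\beta)=\max_t\frac{|e_\beta(t)|}{\sqrt{v(t)}},\qquad \kappa=\min_\beta\kappa(\beta),\qquad J=\max_t\frac{p'(t)^2}{v(t)}.$$

## 3 Methods: tools and standing of the claims

The results are analytic, and no simulation is used. Decimal values are numerical evaluations of the formulas above, and no proof depends on them. We use four published inequalities and limit theorems.

**Gaussian Poincaré inequality.** If $\xi\sim N(0,R)$, then $\operatorname{Var}f(\xi)\le\|R\|\,E|\nabla f(\xi)|^2$.

**Brascamp and Lieb (1976).** Under a density $e^{-U}$ with $\nabla^2U\succeq I/2$, we have $\operatorname{Var}f\le2E|\nabla f|^2$.

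**De Jong (1987).** Let $b_j$ be independent copies of a fixed, bounded, centered, nondegenerate variable. Let $H$ be symmetric with zero diagonal. If $\|H\|/\|H\|_F\to0$, then the standardized form $b^\top Hb$ converges to $N(0,1)$.

**Eldan, Koehler and Zeitouni (2022, Theorem 1).** Let $\chi\in\{\pm1\}^q$ have law proportional to $\exp(\frac12\chi^\top G\chi)$, where $G\succeq0$ and $\|G\|<1$. Then
$$(1-\|G\|)\operatorname{Var}f\le\sum_jE\operatorname{Var}(f\mid\chi_{-j}).$$

## 4 Derivations

### Setup and main theorems

**Theorem 4.1 (The limit of replication).**

(a) *If $\|R\|\to0$, then $\varepsilon(R)\ge\Psi(\kappa\tau)-o(1)$.*

(b) *If*
$$\|R\|\,(\log 2q+\|R\|_F)\to0,\tag{2}$$
*then $\varepsilon(R)=\Psi(\kappa\tau)+o(1)$, and a deterministic rule attains this value.*

(c) *If $R$ is diagonal and $\|R\|\to0$, then for each fixed $\beta$, minimizing*
$$\hat d_A+2|A|+\beta\operatorname{tr}R_{AA}$$
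*has error $\Psi(\kappa(\beta)\tau)+o(1)$. The function $\kappa(\beta)$ has a unique minimizer $\beta_*$.*

**Theorem 4.2 (The barrier for deviance rules).** *If $\|R\|\log 2q\to0$, then*
$$\max\{\Psi(\kappa\tau),\Psi(J\rho/\sqrt2)\}-o(1)\ \le\ \varepsilon_{\rm dev}(R)\ \le\ \Psi(\|R\|_F/\sqrt2)+o(1).$$
*In particular, under this condition $\varepsilon_{\rm dev}\to0$ if and only if $\|R\|_F\to0$, and $\varepsilon_{\rm dev}\to1$ if and only if $\|R\|_F\to\infty$.*

In the proofs we pass to subsequences on which $\tau$ and $\rho$ converge in $[0,\infty]$. We begin with the scalar problem.

**Lemma 4.1 (Two worst signals).** *The minimizer $\beta_*$ is unique and $\kappa>0$. There are $0\le t_1<t_2$ such that*
$$e_{\beta_*}(t_1)=\kappa\sqrt{v(t_1)},\qquad e_{\beta_*}(t_2)=-\kappa\sqrt{v(t_2)}.$$

*Proof.* The function $e_\beta/\sqrt v$ is even and continuous, and it vanishes at infinity. The bracket in (1) decreases strictly on $t\ge0$, from $2-\beta$ to $-\infty$.

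Let $M_\pm(\beta)=\sup_t\pm e_\beta/\sqrt v$. Both functions are continuous, because $k/\sqrt v$ is bounded. The function $M_-$ is positive and strictly increasing. The function $M_+$ decreases strictly from $\infty$ to $0$ on $(-\infty,2]$ and is zero afterwards. They cross exactly once, and the crossing is the unique minimizer of their maximum. Both suprema are attained there, and the monotone bracket gives $t_1<t_2$. ∎

We also need a standard calculation. Suppose that a likelihood ratio equals $\Lambda=\prod_j(1+\zeta_j)$, with independent centered $\zeta_j$. Then
$$\sum_jE\zeta_j^2\to x^2<\infty,\quad\sum_jE|\zeta_j|^3\to0\quad\Longrightarrow\quad\operatorname{TV}\to\Psi(x).\tag{3}$$
Indeed, $\log\Lambda=\sum\zeta_j-\frac12\sum\zeta_j^2+o_p(1)$ converges in law to $N(-x^2/2,x^2)$, and $\operatorname{TV}=E(1-\Lambda)_+$.

**Lemma 4.2 (Independent coordinates).** *Fix $\beta$. Suppose that $\max_jr_j\to0$ and that $d_j=r_j(1+o(1))$ uniformly in $j$. Let $X_j'\sim N(h_j,1+d_j)$ be independent. Then the selection $(1\{X_j'^2>2+\beta r_j\})_j$ has error $\Psi(\kappa(\beta)\tau)+o(1)$.*

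*Proof.* Consider $P\{N(t,1+d)^2>2+\gamma\}$ as a function of $(d,\gamma)$ with $0\le d\le0.1$ and $|\gamma|\le0.1$. Its first and second derivatives are at most $Ce^{-0.4t^2}$ in absolute value. This is at most $Cv(t)^{2/3}$, because $v(t)\ge C^{-1}e^{-0.6t^2}$.

By Taylor's theorem, the $j$th selection probability exceeds $p(h_j)$ by
$$\delta_j=r_j\{e_\beta(h_j)+o(1)\,v(h_j)^{2/3}\},\qquad |\delta_j|\le Cr_jv(h_j)^{2/3},$$
uniformly in $j$ and $h$. The likelihood ratio against the complete-data selection has factors $1+\zeta_j$, where $\zeta_j=\delta_j\{s(X_j)-p(h_j)\}/v(h_j)$. These satisfy
$$E\zeta_j^2=\frac{\delta_j^2}{v(h_j)}\le r_j^2\{\kappa(\beta)+o(1)\}^2,\qquad E|\zeta_j|^3\le\frac{|\delta_j|^3}{v(h_j)^2}\le Cr_j^3 .$$
The first bound is attained when every $h_j$ maximizes $|e_\beta|/\sqrt v$. For bounded $\tau$, apply (3). If $\tau\to\infty$, restrict to subsets of coordinates with large finite norm to see that the error tends to one. ∎

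Taking $d_j=r_j$ and using Lemma 4.1 proves Theorem 4.1(c).

### Rounding with error feedback

The complete-data decision is unchanged if $X$ is first rounded to a grid whose cell boundaries include $\pm c$. Rounding to width $\eta$ acts like added noise of variance $\eta^2/12$, so the target already contains some noise. We will correlate that noise so that it cancels $R^\circ$.

Write $\lfloor x\rceil$ for the nearest point to $x$ in the grid $\mathbb G=\eta(\mathbb Z+\frac12)^q$.

**Proposition 4.1 (Feedback cancels off-diagonal covariance).** *Let $\Gamma\succeq I/2$ and $R\succeq0$. Put $\sigma^2=\eta^2/12$, and assume that $\eta^2\log2q\le1$ and $\|R\|\le\sigma^2/2$. There are a map $\lfloor\cdot\rceil_R:\mathbb R^q\to\mathbb G$ and a diagonal matrix $D$, both depending only on $R$ and $\eta$, such that*
$$R_{jj}\le D_{jj}\le R_{jj}(1+2\|R\|/\sigma^2).$$
*For every $\mu$, if $Y\sim N(\mu,\Gamma+R)$ and $X'\sim N(\mu,\Gamma+D)$, then*
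$$\operatorname{TV}\{\mathcal L(\lfloor Y\rceil_R),\mathcal L(\lfloor X'\rceil)\}\le C\sigma^2\|R\|_F,$$
*where $C$ is an absolute constant.*

*Proof.* **The feedback matrix.** Put $M=R/\sigma^2$. We construct a strictly lower triangular $L$ and a diagonal $\Delta\succeq0$ such that $B=I+L$ satisfies
$$BB^\top=I+\Delta-M.\tag{4}$$
Suppose that the leading block $B_{<j}$ has been chosen. By (4) for that block, $B_{<j}B_{<j}^\top\succeq I/2$. Let $\nu_j=(M_{ij})_{i<j}$. Take the next row of $L$ to be $-(B_{<j}^{-1}\nu_j)^\top$, and set
$$\Delta_{jj}=M_{jj}+|B_{<j}^{-1}\nu_j|^2.$$
This extends (4) by one row and one column. Moreover,
$$|B_{<j}^{-1}\nu_j|^2\le2|\nu_j|^2\le2(M^2)_{jj}\le2\|M\|M_{jj}.$$
Hence $D=\sigma^2\Delta$ obeys the stated bounds. The same inequalities give $\|L\|_F\le\|M\|_F$ and $\|B\|^2\le1+\|\Delta\|\le2$.

**The map.** Given $y$, for $j=1,\dots,q$ let $z_j$ be the grid value nearest to $y_j+\sum_{i<j}L_{ji}u_i$. Let $u_j$ be $z_j$ minus that number. Set $\lfloor y\rceil_R=z$. Up to null sets, $\lfloor y\rceil_R=z$ exactly when $z-y\in B[-\eta/2,\eta/2]^q$.

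Let $U$ be uniform on this cube and independent of everything else. Since $\det B=1$,
$$P(\lfloor Y\rceil_R=z)=\eta^qF_1(z),\qquad P(\lfloor X'\rceil=z)=\eta^qF_0(z),$$
where $F_1$ and $F_0$ are the densities of $Y+BU$ and $X'+U$. By (4), these two vectors have the same mean and covariance.

**Removing the grid.** Write $F_i=f_i*\phi_{I/4}$, by splitting off a normal component. Poisson summation gives, for every real $x$,
$$\eta\sum_{n\in\mathbb Z}\phi_{1/4}(\eta n-x)\le1+2\sum_{n\ge1}e^{-\pi^2n^2/(2\eta^2)}\le1+\frac1q .$$
Consequently,
$$\eta^q\sum_{z\in\mathbb G}|F_1(z)-F_0(z)|\le(1+1/q)^q\|f_1-f_0\|_1\le3\|f_1-f_0\|_1.\tag{5}$$
The last norm does not depend on $\mu$, so take $\mu=0$.

**Interpolation.** For $0\le t\le1$, put
$$B_t=I+tL,\qquad \Sigma_t=\Gamma-\tfrac14I+D+\sigma^2(I-B_tB_t^\top),\qquad f_t(x)=E\,\phi_{\Sigma_t}(x-B_tU).$$
The endpoints agree with $f_0$ and $f_1$. Since $\|B_t\|^2\le2$ and $\sigma^2<1/8$, we have $\Sigma_t\succeq I/8$.

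Let $l_i$ and $b_i$ be the columns of $L$ and $B_t$. Differentiation gives
$$\partial_tf_t(x)=-\sum_iE\big[(U_i\,\partial_{l_i}+\sigma^2\partial_{b_i}\partial_{l_i})\phi_{\Sigma_t}(x-B_tU)\big].$$
Put $\omega(u)=(\eta^2/4-u^2)^2/24$, so that $0\le\omega\le\sigma^4$ on $[-\eta/2,\eta/2]$. For smooth $F$, integration by parts gives
$$E[U_iF(U_i)]-\sigma^2E[F'(U_i)]=-E[\omega''(U_i)F'(U_i)]=-E[\omega(U_i)F'''(U_i)].$$
Apply this identity to $\partial_{l_i}\phi_{\Sigma_t}(x-B_tU)$ as a function of $U_i$. It yields
$$\partial_tf_t(x)=-E\big\langle H_U,\nabla^4\phi_{\Sigma_t}(x-B_tU)\big\rangle,\qquad H_U=\sum_i\omega(U_i)\,l_i\otimes b_i^{\otimes3}.$$

The tensor $H_U$ is the image under $I\otimes B_t^{\otimes3}$ of $\sum_i\omega(U_i)\,l_i\otimes\mathbf e_i^{\otimes3}$, where $\mathbf e_i$ is the $i$th basis vector. The terms of this sum are orthogonal, so $\|H_U\|_F\le2^{3/2}\sigma^4\|L\|_F$.

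For any tensor $H$ of order four, Cauchy–Schwarz and the orthogonality of Hermite polynomials give
$$\|\langle H,\nabla^4\phi_\Sigma\rangle\|_1\le\sqrt{24}\,\|\Sigma^{-1}\|^2\|H\|_F .$$
Hence $\|\partial_tf_t\|_1\le C\sigma^4\|L\|_F\le C\sigma^2\|R\|_F$. Integrate over $t$ and use (5). ∎

*Proof of the upper bound in Theorem 4.1(b).* By (2), we can choose $\eta$ so that $c/\eta$ is an integer and
$$\|R\|/\eta^2\to0,\qquad \eta^2(\log2q+\|R\|_F)\to0.$$
Let $S$ be diagonal with entries $S_{jj}=c/\sqrt{2+\beta_*r_j}$, which tend to one uniformly. The rule is
$$K=s\big(\lfloor SY\rceil_{SRS}\big).\tag{6}$$
Apply Proposition 4.1 to $SY\sim N(Sh,S^2+SRS)$. Because $\pm c$ are cell boundaries, the law of $K$ is uniformly within $o(1)$ of the law of $s(X')$, where $X'\sim N(Sh,S^2+D)$.

The coordinates of $S^{-1}X'$ are independent, with means $h_j$ and variances $1+r_j(1+o(1))$. Also, $s(X'_j)=1$ exactly when $(S^{-1}X')_j^2>2+\beta_*r_j$. Lemma 4.2 gives $\operatorname{err}(K)=\Psi(\kappa\tau)+o(1)$. ∎

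### The lower bound for all rules

Both lower bounds use priors of the following form. The $h_j$ are independent and symmetric, and $|h_j|=t_i$ with probability $\lambda_i>0$ for $i=1,2$, where $0\le t_1<t_2$. An even function $a$ on the support satisfies
$$a(t_1)>0>a(t_2),\qquad E[a(h_1)k(h_1)]=0.\tag{7}$$
Couple the estimators by $Y=X+\xi$, where $\xi\sim N(0,R)$ is independent of $(h,X)$. For any event concerning $h$ and the selected model, its probabilities under $K$ and under $s(X)$ differ by at most $\operatorname{err}(K)$.

Define
$$m(x)=E[a(h_1)\mid X_1=x],\qquad A_u(x)=E[a(h_1)\phi_u(x-h_1)].$$
The function $m$ is bounded, and it is Lipschitz because $m'(x)=\operatorname{Cov}\{a(h_1),h_1\mid X_1=x\}$. It has the sign of $A_1$. For positive smooth functions $\alpha_1$ and $\alpha_2$,
$$\frac{A_u(x)}{\phi_u(x)\cosh(t_1x/u)}=\alpha_1(u)-\alpha_2(u)\frac{\cosh(t_2x/u)}{\cosh(t_1x/u)} .$$
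The right side has a strictly negative derivative for $x>0$, and (7) gives $A_1(c)=0$. Hence
$$m(x)>0\ \text{ for }|x|<c,\qquad m(x)<0\ \text{ for }|x|>c.\tag{8}$$
For $u$ near one, the implicit function theorem places the positive zero of $A_u$ at $c+O(|u-1|)$. Therefore
$$V(u):=\int\min(A_u,0)=\int_{|x|>c}A_u+O((u-1)^2)=E[ap]+(u-1)E[ag]+O((u-1)^2),\tag{9}$$
where the expectations evaluate the functions at $h_1$.

The next lemma uses the decomposition of Bauerschmidt and Bodineau (2019), with $X$ as the intermediate variable.

**Lemma 4.3 (Posterior variance).** *If $\|R\|\le1/(2t_2^2)$, then for all $w\in\mathbb R^q$,*
$$\operatorname{Var}\Big\{\sum_jw_ja(h_j)\,\Big|\,Y\Big\}\le C|w|^2.$$

*Proof.* Given $(X,Y)$, the $h_j$ are independent and $a(h_j)$ has mean $m(X_j)$. It is therefore enough to bound $\operatorname{Var}\{\sum_jw_jm(X_j)\mid Y\}$.

Write $\xi=R^{1/2}\zeta$ with $\zeta$ standard normal, and let $f$ be the marginal density of $X_1$. Given $Y$, the density of $\zeta$ is proportional to
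$$e^{-|\zeta|^2/2}\prod_jf\big((Y-R^{1/2}\zeta)_j\big).$$
Since $(\log f)''=\operatorname{Var}(h_1\mid X_1)-1\le t_2^2$, its negative log-Hessian is at least $I-t_2^2R\succeq I/2$. The Brascamp–Lieb inequality gives the bound $2\|R\|\,\|m'\|_\infty^2|w|^2$. ∎

*Proof of Theorem 4.1(a).* A rule for $R$ can be used under $\alpha R$, for $0\le\alpha\le1$, by first adding noise. Hence $\varepsilon(R)\ge\varepsilon(\alpha R)$, and it suffices to treat $\tau\to\tau_0\in(0,\infty)$.

Take $t_1,t_2$ from Lemma 4.1 and put $a=e_{\beta_*}/v$. Choose $\lambda_1,\lambda_2$ so that (7) holds. Then
$$E[a^2v]=\kappa^2,\qquad E[ag]=E[ae_{\beta_*}]=\kappa^2 .$$
Define
$$W(K)=\sum_jr_ja(h_j)\{K_j-p(h_j)\}.$$
By Lindeberg's theorem, $W(s(X))$ converges to $N(0,\kappa^2\tau_0^2)$. We show that every rule shifts this statistic upward.

**The shift of the uncorrected rule.** Given $\xi$, the terms of $W(s(Y))-W(s(X))$ are independent. Their variances are at most $Cr_j^2|\xi_j|$. Their means are $r_j\psi(\xi_j)$, where
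$$\psi(x)=E[a(h_1)\{p(h_1+x)-p(h_1)\}].$$
Taylor expansion gives $E\psi(\xi_j)=\kappa^2r_j+O(r_j^2)$. The Poincaré inequality gives $\operatorname{Var}\sum_jr_j\psi(\xi_j)\le C\|R\|\tau^2$. Thus
$$W(s(Y))=W(s(X))+\kappa^2\tau_0^2+o_p(1).\tag{10}$$

**The uncorrected rule is nearly Bayes.** Put $m_j=E[a(h_j)\mid Y]$, and let $\mathcal B_j$ be the event $s(Y_j)\ne1\{m_j<0\}$. Then
$$E\big[|m_j|1_{\mathcal B_j}\big]=E[a(h_j)s(Y_j)]-E\min(m_j,0).$$
The first term on the right is $E[ap]+\kappa^2r_j+O(r_j^2)$.

To bound the second, reveal $h_{-j}$. The data then reduce to one observation from $N(h_j,u_j)$, where $1/u_j=\{(I+R)^{-1}\}_{jj}$. Since
$$1-r_j\le1/u_j\le1-r_j+\|R\|r_j,$$
we have $u_j=1+r_j(1+o(1))$. Jensen's inequality gives $E\min(m_j,0)\ge V(u_j)$. By (9),
$$E\big[|m_j|1_{\mathcal B_j}\big]=o(1)\,r_j\quad\text{uniformly in }j.\tag{11}$$

**No rule undoes the shift.** Let $K$ be any rule. Put $I_j=1\{K_j\ne s(Y_j)\}$ and $\mathcal D=\sum_jr_j|m_j|I_j$. Given $Y$, the rule is independent of $h$. By (11), the conditional mean of $W(K)-W(s(Y))$ given $(Y,K)$ is at least
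$$\mathcal D-2\sum_jr_j|m_j|1_{\mathcal B_j}=\mathcal D-o_p(1).$$
Put $\delta=\|R\|^{1/2}$. By Lemma 4.3, the conditional variance is at most
$$C\sum_jr_j^2I_j\le C\sum_jr_j^2\,1\{|m_j|\le\delta\}+C\delta\mathcal D .$$

Because $m_j=E[m(X_j)\mid Y]$,
$$E|m_j-m(X_j)|\le2E|m(Y_j)-m(X_j)|\le C\sqrt{r_j}.$$
The variable $m(X_j)$ has a fixed law with no atom at zero. Hence $\max_jP(|m_j|\le\delta)\to0$, and the conditional variance is $o_p(1)(1+\mathcal D)$. Chebyshev's inequality now gives
$$W(K)-W(s(Y))\ge\mathcal D-o_p(1)(1+\mathcal D)\ge-o_p(1).$$

Consider the event $W>\kappa^2\tau_0^2/2$. Under complete-data AIC its probability tends to $1-\Phi(\kappa\tau_0/2)$. By (10) and the last display, under $K$ it is at least $\Phi(\kappa\tau_0/2)-o(1)$. The difference tends to at least $\Psi(\kappa\tau_0)$. This proves (a) and completes (b). ∎

### The lower bound for deviance rules

The feedback in (6) uses the signs of the estimates, which the deviances discard. The next proof shows that this loss cannot be repaired.

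*Proof of Theorem 4.2.* The error of the deviance rule $s(Y)$ is at most $\operatorname{TV}\{N(0,I+R),N(0,I)\}$. Diagonalize $R$. An eigenvalue $\lambda$ contributes a likelihood factor $1+\zeta$ with
$$E\zeta^2=(1-\lambda^2)^{-1/2}-1,\qquad E|\zeta|^3=O(\lambda^3).$$
Thus (3) gives the upper bound when $\|R\|_F$ is bounded. It is trivial when $\|R\|_F\to\infty$.

By Theorem 4.1(a), it remains to prove the lower bound involving $\rho$. We may assume that $\tau$ is bounded and $\rho\to\rho_0\in(0,\infty]$, so that $\|R\|_F=O(\rho)$.

Take $t_1=0$, and let $t_2>0$ maximize $p'^2/v$. Fix a small $\lambda_1>0$ and choose $a$ satisfying (7). Put $\ell=p'/v$, which is odd, and $J_1=E[\ell^2v]=\lambda_2J$. Define
$$b_j(K)=\ell(h_j)\{K_j-p(h_j)\},\qquad T(K)=\tfrac12\,b(K)^\top R^\circ b(K).$$
The coordinates of $b^0=b(s(X))$ are independent, identically distributed, bounded and centered, with variance $J_1$. By de Jong's theorem,
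$$\frac{T(s(X))}{J_1\rho/\sqrt2}\Rightarrow N(0,1).\tag{12}$$

**The shift of the uncorrected rule.** Write $b(s(Y))=b^0+y+d$, where
$$y_j=\psi(\xi_j),\qquad \psi(x)=E[\ell(h_1)\{p(h_1+x)-p(h_1)\}].$$
Given $\xi$, the pairs $(b_j^0,d_j)$ are independent, bounded and centered, and $E(d_j^2\mid\xi)\le C|\xi_j|$. The function $\psi$ is odd, and its derivative is bounded and continuous with $\psi'(0)=J_1$. Thus $Ey=0$. The Poincaré inequality gives $\|\operatorname{Cov}y\|\le C\|R\|$, and hence $E|R^\circ y|^2\le C\|R\|\rho^2$.

Now expand:
$$T(s(Y))-T(s(X))=\tfrac12y^\top R^\circ y+y^\top R^\circ(b^0+d)+d^\top R^\circ(b^0+\tfrac12d).$$
Conditioning on $\xi$ bounds the second moments of the last two terms by $C\|R\|\rho^2$ and $C\|R\|^{1/2}\rho^2$. The Poincaré inequality bounds the variance of the first term by $C\|R\|^2\rho^2$.

For its mean, let $\xi^t=t\xi+\sqrt{1-t^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Gaussian integration by parts gives
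$$E[y_iy_j]=R_{ij}\int_0^1E[\psi'(\xi_i)\psi'(\xi_j^t)]\,dt=R_{ij}\{J_1^2+o(1)\},$$
uniformly in $i$ and $j$. Therefore
$$T(s(Y))=T(s(X))+\tfrac12J_1^2\rho^2+o_p(\rho^2).\tag{13}$$

**A rule that changes many decisions is detected.** Put $w_j=\sum_i(R^\circ_{ij})^2/\rho^2$. These weights sum to one, and $|w|^2\le\max_jw_j\le\|R\|^2/\rho^2\to0$. Define
$$\bar W(K)=\sum_jw_ja(h_j)\{K_j-p(h_j)\},\qquad \mathcal E=\{\bar W(K)\le|w|^{1/2}\}.$$
Since $\bar W(s(X))=O_p(|w|)$, complete-data AIC satisfies the inequality defining $\mathcal E$ with probability tending to one.

For any rule, condition on $(X,Y,K)$ and use (8). This gives
$$\bar W(K)=\sum_jw_j|m(X_j)|\,1\{K_j\ne s(X_j)\}+o_p(1).$$
For each $x>0$, it follows that on $\mathcal E$,
$$\sum_jw_j1\{K_j\ne s(X_j)\}\le\sum_jw_j1\{|m(X_j)|\le x\}+o_p(1).$$
The sum on the right has mean $P(|m(X_1)|\le x)$, which vanishes as $x\downarrow0$. Also $\max_jP\{s(X_j)\ne s(Y_j)\}\to0$. Hence
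$$\mathcal N:=\sum_jw_j1\{K_j\ne s(Y_j)\}\quad\text{satisfies}\quad \mathcal N1_{\mathcal E}=o_p(1).\tag{14}$$

**Few changes made without the signs cannot move $T$.** Now let $K$ be a deviance rule. Put
$$\chi_j=\operatorname{sign}Y_j,\qquad \tilde h_j=\chi_jh_j,\qquad z_j=|Y_j|-\tilde h_j.$$
Condition on $\tilde h$, $(|Y_j|)_j$ and $K$. The prior is symmetric, $Y_j-h_j=\chi_jz_j$, and $K$ carries no further information about $\chi$. The conditional law of $\chi$ is therefore proportional to $\exp(\frac12\chi^\top G\chi)$, where
$$G=\operatorname{diag}(z)\,R(I+R)^{-1}\operatorname{diag}(z)\succeq0.$$
Since $|z_j|=|Y_j-h_j|$,
$$\|G\|\le\|R\|\max_jz_j^2=O_p(\|R\|\log2q)=o_p(1),\qquad E\|G\|_F^2\le C\|R\|_F^2\le C\rho^2 .$$

Because $\ell$ is odd and $p$ is even, $b_j(K)=\chi_j\,\ell(\tilde h_j)\{K_j-p(\tilde h_j)\}$. The same holds for $s(Y)$. Thus
$$T(K)-T(s(Y))=\tfrac12\chi^\top H\chi,$$
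where $H$ is fixed by the conditioning, symmetric, and zero on the diagonal. We have $|H_{ij}|\le C|R^\circ_{ij}|$, and $H_{ij}=0$ unless $K$ and $s(Y)$ disagree at $i$ or at $j$. Hence $\|H\|_F^2\le C\rho^2\mathcal N$.

Suppose that $\|G\|\le1/2$, and write $E_t$ for expectation under interaction $tG$, with $0\le t\le1$. Symmetry gives $E_t\chi=0$. The inequality of Eldan, Koehler and Zeitouni, applied to linear functions, gives $E_t(x^\top\chi)^2\le2|x|^2$. Applied to a quadratic form with zero diagonal, it then gives
$$\operatorname{Var}_t(\tfrac12\chi^\top H\chi)\le2E_t|H\chi|^2\le4\|H\|_F^2 .$$
The same bound holds for $G$, whose diagonal contributes only a constant. At $t=0$ the form $\chi^\top H\chi$ has mean zero, and
$$\Big|\frac d{dt}E_t(\tfrac12\chi^\top H\chi)\Big|=\big|\operatorname{Cov}_t(\tfrac12\chi^\top H\chi,\tfrac12\chi^\top G\chi)\big|\le4\|H\|_F\|G\|_F .$$
Consequently,
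$$|T(K)-T(s(Y))|\le O_p(1)\,\|H\|_F(1+\|G\|_F)\le O_p(1)\,\rho^2\sqrt{\mathcal N}.\tag{15}$$

**Conclusion.** By (13)–(15), on $\mathcal E$ we have
$$T(K)=T(s(X))+\tfrac12J_1^2\rho^2+o_p(\rho^2).$$
Put $x=J_1\rho_0/\sqrt2$ and consider the event $\mathcal E^c\cup\{T>J_1^2\rho^2/4\}$. By (12), its complete-data probability tends to $1-\Phi(x/2)$. Its probability under $K$ is at least $\Phi(x/2)-o(1)$. Both statements include the case $x=\infty$. Hence $\liminf\operatorname{err}(K)\ge\Psi(x)$. Letting $\lambda_1\downarrow0$ sends $J_1$ to $J$. ∎

## 5 Worked examples

**A factorial experiment.** Let $N\to\infty$ through powers of two, and put $q=N^6$. Take a $q\times q$ Hadamard design, replicate each run $N$ times, and normalize the columns. Remove one response from each of $n_{\rm mis}\ge1$ distinct runs.

Let $P$ be the projection onto the span of the affected Hadamard rows. It has rank $n_{\rm mis}$ and constant diagonal $n_{\rm mis}/q$. Since $I_{\rm obs}=I-P/N$,
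$$R=\frac P{N-1},\qquad \|R\|=\frac1{N-1},\qquad \|R\|_F=\frac{\sqrt{n_{\rm mis}}}{N-1},\qquad \tau=\frac{n_{\rm mis}}{(N-1)N^3}.$$

**Corollary 5.1 (The largest possible gap).** *In this experiment,*
$$\varepsilon_{\rm dev}\to0\iff n_{\rm mis}=o(N^2),\qquad\qquad \varepsilon\to0\iff n_{\rm mis}=o(N^4).$$
*When $n_{\rm mis}=N^3$, every deviance rule has error tending to one, while rule (6) has error tending to zero.*

*Proof.* We always have $\|R\|\log2q\to0$, so Theorems 4.1(a) and 4.2 apply. Condition (2) holds whenever $n_{\rm mis}=o(N^4)$. Substitute the displayed norms. ∎

At $n_{\rm mis}=N^3$ the deficiency, which equals $\operatorname{TV}\{N(0,I+R),N(0,I)\}$ (Torgersen, 1972), also tends to one. The complete data cannot be simulated there, although the model they would select can.

**The size of the trace penalty.** For diagonal $R$ with $\|R\|\to0$, Theorem 4.1(c) compares the familiar criteria through one constant. Table 1 gives its values.

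**Table 1.** *The constant in the limiting error $\Psi(\kappa(\beta)\tau)$, evaluated numerically.*

| Criterion | $\beta$ | $\kappa(\beta)$ |
|---|---|---|
| Uncorrected imputation AIC | 0 | 0.57 |
| Optimal among all rules | 0.39 | 0.46 |
| Waldman's trace correction | 1 | 0.58 |
| AIC on the observed-data likelihood | 2 | 0.80 |

A larger penalty reduces over-selection at zero coefficients and increases under-selection at moderate ones. The full trace correction exchanges one worst case for another of about the same size. The multiplier $\beta_*$ balances the two.

## 6 Discussion

The results separate two effects of missing information. Under condition (2), the added variance of each coefficient causes an error that no procedure removes. The added correlation causes an error that rounding removes and that no deviance rule can. Four limits qualify these statements.

**G1. Some spectral condition is needed, but (2) is not shown to be the weakest.** Take $R=q^{-3/4}\mathbf 1\mathbf 1^\top$, for which $\tau\to0$. Compare $h=\mathbf 1$ with $h=(1+q^{-7/16})\mathbf 1$. The Kullback–Leibler divergence between the two laws of $Y$ is $O(q^{-1/8})$. The mean sizes of the complete-data models differ by order $q^{9/16}$, against standard deviations of order $q^{1/2}$. Hence $\liminf\varepsilon\ge1/2$. In the other direction, bounded $\|R\|$ and $\tau\to\infty$ force $\varepsilon\to1$, by Theorem 4.1(a) applied to $\tau^{-1/2}R$.

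**G2. The theorems concern an orthogonal normal model with known variance.** They do not cover the four covariance models in Waldman's simulations. Proposition 4.1 allows a correlated complete-data covariance $\Gamma$, so its cancellation extends to analyses that read the estimates only on the grid. Best-subset AIC in a nonorthogonal design is not such an analysis.

**G3. The threshold in Theorem 4.2 is sharp, but its constant is not determined.** When $\tau\to0$, the two bounds differ by the factor $J\approx0.62$ inside $\Psi$.

**G4. The criterion is worst-case replication.** A penalty that is inferior by this measure can be better at a particular parameter value or for prediction. The guarantee for rule (6) is asymptotic, and we make no claim about its performance at moderate $q$.

Within these limits, both opening questions have answers. The shortfall in replication is unavoidable, and its size is $\Psi(\kappa\tau)+o(1)$. Joint calibration of the deviances can fall as far short of that limit as total variation allows, and reaching the limit then requires the signed estimates.

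## 7 References

Axelrod, B., Garg, S., Han, Y., Sharan, V., & Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica, 6*, 1–13.

Bauerschmidt, R., & Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis, 276*, 2582–2588.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis, 22*, 366–389.

Cavanaugh, J. E., & Shumway, R. H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *Journal of Statistical Planning and Inference, 67*, 45–65.

Chee, J., Cai, Y., Kuleshov, V., & De Sa, C. (2023). QuIP: 2-bit quantization of large language models with guarantees. arXiv:2307.13304.

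Chen, J., Shabanzadeh, Y., Crnčević, E., Hoefler, T., & Alistarh, D. (2025). The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm. arXiv:2507.18553.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields, 75*, 261–277.

Eldan, R., Koehler, F., & Zeitouni, O. (2022). A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields, 182*, 1035–1051.

Hansen, O. H., & Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics, 2*, 367–373.

Micciancio, D., & Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing, 37*, 267–302.

Ray, K., & Schmidt-Hieber, J. (2016). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.

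Rubin, D. B. (1987). *Multiple imputation for nonresponse in surveys*. Wiley.

Shimodaira, H., & Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Annals of the Institute of Statistical Mathematics, 70*, 421–438.

Swensen, A. R. (1980). Deficiencies between linear normal experiments. *Annals of Statistics, 8*, 1142–1155.

Torgersen, E. N. (1972). Comparison of translation experiments. *Annals of Mathematical Statistics, 43*, 1383–1399.

Waldman, M. (n.d.). *Model selection after multiple imputation: a deviance correction for AIC, BIC, and likelihood-ratio tests*. https://marcus-waldman.github.io/mi-spectral/

Zamir, R., & Feder, M. (1996). On lattice quantization noise. *IEEE Transactions on Information Theory, 42*, 1152–1159.
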